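\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm,bottom=3.2cm]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{Fundamental Limits of Bandits with Random Walk Feedback:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the Multi-Armed Bandit (MAB) problem of Wang, Yang and Wang, in which a pull starts a random walk, shows its whole path, and pays its length. Their main result is that seeing the path does not remove the mini-max cost of learning: the regret is $\Omega(\sqrt{T})$ on two well-connected nodes and $\Omega(\sqrt{KT})$ on $K$ nodes. We derive both bounds, with the stated constants or better, from one lemma on coin tossing. The lemma is proved by expanding a square and applying the Cauchy--Schwarz inequality. No tool from information theory and no earlier bandit lower bound is used.
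\end{abstract}

\section{Introduction}

A Multi-Armed Bandit (MAB) problem is hard when the best arm is only slightly better than the rest, since the agent then spends much of its time finding out which arm that is. One may hope that richer feedback shortens the search. \citet{wang2020} examined this hope in a model motivated by influence maximization. Arms are nodes of a graph, playing a node starts a random walk that runs until absorption, and the reward is the distance travelled. The agent sees the entire walk, so one play may tell it about many arms. Their Theorems 1 and 2 show that the worst-case regret is nevertheless of order at least $\sqrt{T}$ on two nodes and $\sqrt{KT}$ on $K$ nodes.

They prove the two theorems separately. Each proof decomposes a Kullback--Leibler (KL) divergence over the epochs, decomposes it again along a trajectory of unbounded length, and solves the resulting linear system of divergences. The first proof then uses Taylor expansions and the Bretagnolle--Huber inequality, and the second uses Pinsker's inequality.

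None of these steps is needed. We generate the walks from coin tosses and track a single number, the amount by which the likelihood ratio falls short of $1$. A toss of bias $x$ adds at most $x^2$ to the mean square of this shortfall. The trajectories therefore matter only through the average number of tosses they consume, and in our instances that number is read off from a geometric distribution.

Our contributions are the following.
\begin{enumerate}
    \item We prove from first principles that a slightly better coin is hard to find (Lemma \ref{lem:coins}). This lemma is the only statistical argument in the paper.
    \item We deduce the two-node bound in the form $\frac{3}{11}\sqrt{T}$ for every $T \ge 1$ (Theorem \ref{thm:two}). It has no remainder terms, and it exceeds the original expression for every value of the free parameter there.
    \item We deduce the $K$-node bound $\frac{1}{8\sqrt2}\sqrt{KT}$ from the same lemma (Theorem \ref{thm:K}).
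\end{enumerate}
\citet{wang2020} also analyze versions of UCB and EXP3. We do not revisit those upper bounds.

\subsection{Related Works}

The model and both lower bounds are due to \citet{wang2020}, and our instances are adaptations of theirs. We know of no other proof for this feedback model. The plan of hiding one good arm at random and comparing with an environment of fair coins comes from \citet{auer2002}, who carry it out with the KL chain rule and Pinsker's inequality; see also \citet[Section 3.3]{bubeck2012}. For the standard MAB, the simplest treatments we know are those of \citet{garivier2019}, who combine the chain rule and data processing into one inequality, and \citet{slivkins2019}, who needs the chain rule only for product measures. Both rest on the KL divergence.

Our lemma has relatives outside the bandit literature. Bounding a testing error by Cauchy--Schwarz and the second moment of a likelihood ratio is classical \citep[see, e.g.,][]{gerchinovitz2020}, and so is truncating the ratio first \citep{ingster2003}. The distance between two sequential experiments is bounded by a sum of one-step distances by \citet{kabanov1986}, through the Hellinger process, and in the chi-squared method of \citet{dai2017}, through the KL divergence. Up to constants, Lemma \ref{lem:coins} also follows from such results. Our contribution is its direct proof through inequality (\ref{eq:step}) below, which we have not seen used for bandit lower bounds, together with the reduction of both theorems to it.

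\section{Problem Setting}

There are $K \ge 2$ transient nodes $[K] = \{1,\dots,K\}$ and an absorbing node $*$. A walk at $i \in [K]$ moves to $j \in [K] \cup \{*\}$ with probability $m_{ij}$. In epoch $t$ the edge $ij$ has a length $l_{ij}^{(t)} \in [0,1]$. As in the lower bound instances of \citet{wang2020}, the lengths are either constant, or redrawn in each epoch from a fixed law independently of the walks. An instance must satisfy their standing assumption.

\begin{assumption}
\label{ass:M}
Some power of $M = [m_{ij}]_{i,j \in [K]}$ has only positive entries, and every row sum of $M$ is at most an absolute constant $\rho < 1$.
\end{assumption}

In epoch $t = 1,\dots,T$, a possibly randomized policy $\pi$ chooses a node $J_t$ on the basis of earlier observations. It then sees a walk $X_0 = J_t, X_1, \dots, X_H = *$ and the length of each edge crossed. Let $\mu_j$ be the expected total length of a walk from $j$. The regret is
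\[
    \Reg(T) = \sum_{t=1}^T \Big( \max_{j \in [K]} \mu_j - \mu_{J_t} \Big),
\]
and $\E_{\J,\pi}$ denotes expectation when $\pi$ runs on instance $\J$. Throughout, $q := 1 - 1/K$.

\section{Information Theoretical Properties}

A policy with small regret must usually play the best node, so its choice $J_t$ is a good guess of which node that is. We first bound the quality of such a guess when the observations are coin tosses.

\subsection{Reduction to Coin Tossing}

Take $K$ coins with faces $\pm 1$, and fix $0 < \delta \le 1/q$. Under \emph{hypothesis $k \in [K]$}, tosses are independent and coin $i$ has mean
\[
    \theta_{ki} := \delta \Big( \I_{[i = k]} - \frac1K \Big) \in [-1,1].
\]
Thus coin $k$ leads each of the others by $\delta$, and
\begin{equation}
\label{eq:avg}
    \frac1K \sum_{k=1}^K \theta_{ki}^2 = \frac{q\delta^2}{K} \qquad \text{for every coin } i.
\end{equation}
A \emph{tester} tosses coins $I_1, I_2, \dots$, sees outcomes $\xi_1, \xi_2, \dots$, stops after an almost surely finite number $N$ of tosses, and names a coin $J$. Each decision may depend on the earlier outcomes and on a private random seed. Write $\Pr_k$ for probability under hypothesis $k$.

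\begin{lemma}
\label{lem:coins}
If a tester makes at most $n$ tosses in expectation when all coins are fair, then
\[
    \frac1K \sum_{k=1}^K \Pr_k (J \ne k) \ge q \Big( 1 - \delta \sqrt{n/K} \Big).
\]
\end{lemma}

\begin{proof}
Run the tester on fair coins, and draw $k$ uniformly from $[K]$, independently of the run. Let $\Pr$ and $\E$ refer to this experiment, so that $\Pr(J \ne k) = q$. Put $x_s = \theta_{k I_s}$ for $s \le N$. For $s > N$, put $x_s = 0$ and let $\xi_s$ be a fresh fair sign. Define
\[
    \Lambda_s = \prod_{r \le s} (1 + x_r \xi_r), \qquad D_s = \max\{1 - \Lambda_s, 0\} \in [0,1].
\]
Given the seed, a complete run is $\Lambda_N$ times as likely under hypothesis $k$ as with fair coins. Since $\Lambda_N \ge 1 - D_N$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cs}
    \frac1K \sum_{j=1}^K \Pr_j (J \ne j) = \E \big[ \Lambda_N \, \I_{[J \ne k]} \big] \ge q - \sqrt{ q \, \E [D_N^2] }.
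\end{equation}
Next, $\Lambda_s \ge (1 - D_{s-1})(1 + x_s \xi_s)$, and hence
\begin{equation}
\label{eq:step}
    D_s \le \big| D_{s-1} - (1 - D_{s-1}) \, x_s \xi_s \big| .
\end{equation}
Square this and take expectations. The cross term vanishes, because $\xi_s$ is a fair sign independent of $(D_{s-1}, x_s)$. By (\ref{eq:avg}) and the independence of $k$ from the run,
\[
    \E [D_s^2] - \E [D_{s-1}^2] \le \E [x_s^2] = \frac{q \delta^2}{K} \, \Pr (N \ge s).
\]
Sum over $s$. As $D_0 = 0$ and $D_s \to D_N$ boundedly, we get $\E[D_N^2] \le q \delta^2 n / K$. Substituting this in (\ref{eq:cs}) proves the lemma.
\end{proof}

It matters that only the shortfall is tracked. The full square $(1-\Lambda_s)^2$ grows on average by $\Lambda_{s-1}^2 x_s^2$ per toss, which compounds along a long trajectory. In (\ref{eq:step}) the factor $\Lambda_{s-1}$ is replaced by $1 - D_{s-1} \le 1$, so the contributions of the tosses add.

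Say that instances $\J_1, \dots, \J_K$ \emph{cost $a$ tosses per epoch} if there is a single randomized procedure that uses the coins and, for every starting node $j$,
\begin{itemize}
    \item outputs a trajectory of $\J_k$ from $j$, with its edge lengths, when hypothesis $k$ holds;
    \item makes at most $a$ tosses in expectation when all coins are fair.
\end{itemize}

\begin{proposition}
\label{prop:red}
Let $\delta = \frac34 \sqrt{K/(aT)} \le 1/q$. Suppose that $\J_1, \dots, \J_K$ cost $a$ tosses per epoch, and that $\mu_k - \mu_j \ge \Delta > 0$ in $\J_k$ for all $j \ne k$. Then every policy $\pi$ satisfies
\[
    \max_{k \in [K]} \E_{\J_k, \pi} [\Reg(T)] \ge \tfrac12 \, q \Delta T .
\]
\end{proposition}

\begin{proof}
For each $t$, apply Lemma \ref{lem:coins} with $n = a(t-1)$ to the tester that simulates $t-1$ epochs of $\pi$ and names $J_t$. Since $\sum_{t \le T} \sqrt{t-1} \le \frac23 T^{3/2}$, the expected regret averaged over $k$ is at least
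\[
    q \Delta \sum_{t=1}^T \Big( 1 - \delta \sqrt{a(t-1)/K} \Big) \ge q \Delta T \Big( 1 - \tfrac23 \, \delta \sqrt{aT/K} \Big) = \tfrac12 \, q \Delta T . \qedhere
\]
\end{proof}

\subsection{The Lower Bounds}

We begin with two nodes. They must reach each other with constant probability, since otherwise the problem would be a standard MAB in disguise. We keep the unit lengths and the crossing probability $\frac18$ of \citet{wang2020}.

\begin{theorem}
\label{thm:two}
For every $T \ge 1$ and every policy $\pi$, there is a two-node instance $\J$ with unit edge lengths, satisfying Assumption \ref{ass:M} with $\rho = \frac34$, such that (1) $m_{12} = m_{21} = \frac18$, and (2) for all $\epsilon > 0$,
\[
    \E_{\J,\pi} [\Reg(T)] \;\ge\; \frac{3}{11} \sqrt{T} \;>\; \frac{32}{15} \, \epsilon \, T \exp \Big( - \frac{112}{9} T \epsilon^2 \Big).
\]
\end{theorem}

The last expression is the bound in Theorem 1 of \citet{wang2020}, with its $O(\epsilon^2)$ and $O(\epsilon^3)$ remainders equal to zero.

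\begin{proof}
Take $K = a = 2$ and $\delta = 3/(4\sqrt{T})$. The two coins then have means $\pm\theta$, where $\theta = 3/(8\sqrt{T})$. At node $i$, the walk crosses to the other node with probability $\frac18$. Otherwise it tosses coin $i$, takes the self-loop on $+1$, and is absorbed on $-1$. An epoch ends at the first $-1$, so with fair coins it takes two tosses on average.

Hypothesis $1$ gives the instance $\J_1$ with
\[
    M = \frac{1}{16} \begin{bmatrix} 7(1+\theta) & 2 \\ 2 & 7(1-\theta) \end{bmatrix},
\]
and hypothesis $2$ gives its mirror image $\J_2$. As $\theta \le \frac38$, the entries are positive and the row sums are below $\frac34$. Subtracting and adding the two equations $\mu = \mathbf{1} + M\mu$ for $\J_1$ gives
\[
    11 (\mu_1 - \mu_2) = 7 \theta (\mu_1 + \mu_2), \qquad 7 (\mu_1 + \mu_2) = 32 + 7 \theta (\mu_1 - \mu_2).
\]
By the first, $\mu_1 > \mu_2$. By the second, $7(\mu_1 + \mu_2) \ge 32$. Hence $\mu_1 - \mu_2 \ge \Delta := 32\theta/11$, and Proposition \ref{prop:red} gives regret at least $\Delta T / 4 = \frac{3}{11} \sqrt{T}$ on $\J_1$ or $\J_2$.

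Finally, the maximum over $\epsilon$ of the last expression in the theorem is $\frac{32}{5\sqrt{224 e}} \sqrt{T}$. Since $224e > 24^2$, this is less than $\frac{4}{15}\sqrt{T} < \frac{3}{11}\sqrt{T}$.
\end{proof}

For $K$ nodes, we let the coins decide the edge lengths instead of the moves.

\begin{theorem}
\label{thm:K}
Fix $\lambda \in (0,1)$, and let $K \ge 2$ and $T \ge \frac{9}{16} \lambda q^2 K$. There are instances $\J_1, \dots, \J_K$, satisfying Assumption \ref{ass:M} with $\rho = 1 - \lambda$, such that (1) each has $K$ transient nodes, (2) $m_{ij} = (1-\lambda)/K$ and $m_{i*} = \lambda$ for all $i,j \in [K]$, and (3) every policy $\pi$ satisfies
\[
    \max_{k \in [K]} \E_{\J_k, \pi} [\Reg(T)] \ge \frac{3q}{16} \sqrt{\lambda K T}.
\]
In particular, $\lambda = \frac89$ gives the lower bound $\frac{1}{8\sqrt2} \sqrt{KT}$ for all $K \ge 2$ and $T \ge q^2 K / 2$.
\end{theorem}

The proof is another application of Proposition \ref{prop:red}, and is given in Appendix \ref{app:K}. The last sentence of the theorem is Theorem 2 of \citet{wang2020}. Their statement does not restrict $T$, but their instances are defined only for $T \ge q^2K/2$, and the bound is false for $T < K/128$. Appendix \ref{app:add} extends it down to $T = K/125$, and shows that their absorption probability $\frac12$ can be kept as well.

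\section{Conclusion}

Both lower bounds for bandits with random walk feedback hold for the same reason. A trajectory, however long it may be, can be produced from a constant expected number of nearly fair tosses, and each toss adds little to the mean square shortfall of the likelihood ratio. The argument also covers the standard Bernoulli MAB, where $a = 1$ and $\Delta = \delta/2$, and gives the lower bound $\frac{3q}{16}\sqrt{KT}$ there for $T \ge K$.

\begin{thebibliography}{9}

\bibitem[Auer et~al.(2002)]{auer2002}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. (2002).
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77.

\bibitem[Bubeck and Cesa-Bianchi(2012)]{bubeck2012}
Bubeck, S. and Cesa-Bianchi, N. (2012).
Regret analysis of stochastic and nonstochastic multi-armed bandit problems.
\emph{Foundations and Trends in Machine Learning}, 5(1). arXiv:1204.5721.

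\bibitem[Dai et~al.(2017)]{dai2017}
Dai, W., Hoang, V.~T., and Tessaro, S. (2017).
Information-theoretic indistinguishability via the chi-squared method.
In \emph{CRYPTO 2017}. Cryptology ePrint Archive, Paper 2017/537.

\bibitem[Garivier et~al.(2019)]{garivier2019}
Garivier, A., M\'enard, P., and Stoltz, G. (2019).
Explore first, exploit next: The true shape of regret in bandit problems.
\emph{Mathematics of Operations Research}, 44(2). arXiv:1602.07182.

\bibitem[Gerchinovitz et~al.(2020)]{gerchinovitz2020}
Gerchinovitz, S., M\'enard, P., and Stoltz, G. (2020).
Fano's inequality for random variables.
\emph{Statistical Science}, 35(2). arXiv:1702.05985.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
Ingster, Yu.~I. and Suslina, I.~A. (2003).
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Kabanov et~al.(1986)]{kabanov1986}
Kabanov, Yu.~M., Liptser, R.~Sh., and Shiryaev, A.~N. (1986).
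On the variation distance for probability measures defined on a filtered space.
\emph{Probability Theory and Related Fields}, 71(1):19--35.

\bibitem[Slivkins(2019)]{slivkins2019}
Slivkins, A. (2019).
Introduction to multi-armed bandits.
\emph{Foundations and Trends in Machine Learning}, 12(1--2). arXiv:1904.07272.

\bibitem[Wang et~al.(2020)]{wang2020}
Wang, T., Yang, L.~F., and Wang, Z. (2020).
Towards fundamental limits of multi-armed bandits with random walk feedback.
arXiv:2011.01445.

\end{thebibliography}

\appendix

\section{Proof Details of Theorem \ref{thm:K}}
\label{app:K}

Take $a = 1/\lambda$ and $\delta = \frac34 \sqrt{\lambda K / T}$. The condition on $T$ says that $\delta \le 1/q$. Use the transition probabilities in the statement. In $\J_k$, the edge lengths are independent and are redrawn in each epoch, and every edge out of node $i$ has a Bernoulli length with mean $(1 + \theta_{ki})/2$.

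\textbf{Step 1: count the tosses.}
Generate the walk from the private seed. The first time in the epoch that it crosses an edge $ij$, toss coin $i$ and give the edge length $(1+\xi)/2$, where $\xi$ is the outcome. This takes at most one toss per step, and the number of steps is geometric with mean $1/\lambda$.

\textbf{Step 2: find the gap.}
The law of $(X_1, X_2, \dots)$ does not depend on $X_0$, and the lengths are independent of the walk. So the starting node affects the expected length of the first step only. In $\J_k$ this gives $\mu_k - \mu_j = (\theta_{kk} - \theta_{kj})/2 = \delta/2$ for $j \ne k$.

\textbf{Step 3: apply the reduction.}
Proposition \ref{prop:red} gives the lower bound $q \delta T / 4 = \frac{3q}{16} \sqrt{\lambda K T}$. For $\lambda = \frac89$ this equals $\frac{q}{4\sqrt2}\sqrt{KT}$, and $q \ge \frac12$. \qed

\section{Additional Properties}
\label{app:add}

The two remarks below concern the range of parameters in Theorem \ref{thm:K}. The proofs above do not use them.

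\begin{remark}[Absorption probability $\frac12$]
For $\lambda = \frac12$ and $K \ge 3$, Theorem \ref{thm:K} already gives $\frac{1}{8\sqrt2}\sqrt{KT}$, because $q \ge \frac23$. For $K = 2$ we have $\theta_{k2} = -\theta_{k1}$, so one toss $\xi$ of coin $1$ can serve a whole epoch. Give the edges out of node $1$ length $(1+\xi)/2$, and those out of node $2$ length $(1-\xi)/2$. Now $a = 1$, $\delta = \frac34\sqrt{2/T}$, and Step 2 is unchanged. Proposition \ref{prop:red} gives $\frac{3}{32}\sqrt{2T} > \frac{1}{8\sqrt2}\sqrt{2T}$ for every $T \ge 1$.
\end{remark}

\begin{remark}[Short horizons]
When all transition probabilities between transient nodes are equal, the argument of Step 2 shows that every gap is at most $1$. Then $\Reg(T) \le T$, so the bound $\frac{1}{8\sqrt2}\sqrt{KT}$ cannot hold for $T < K/128$.

It does hold for $K/125 \le T \le K/2$, with any $\lambda \in [\frac12, 1)$. In $\J_k$, give the edges out of $k$ length $1$ and all other edges length $0$, so that the gap is $1$. Couple the run on $\J_k$ with a run in which all lengths are $0$. The two agree until node $k$ is first reached. So $J_t = k$ in the former only if, in the latter, $k$ lies on one of the first $t-1$ walks or is the $t$-th node played. There are at most $2t-1$ such nodes in expectation. With $x = T/K$, the expected regret averaged over $k$ is therefore at least
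\[
    \sum_{t=1}^T \Big( 1 - \frac{2t-1}{K} \Big) = \sqrt{x} \, (1-x) \sqrt{KT}.
\]
The function $\sqrt{x}\,(1-x)$ is concave and exceeds $\frac{1}{8\sqrt2}$ at both $x = \frac{1}{125}$ and $x = \frac12$, so it does so on the whole interval between them.
\end{remark}

\end{document}
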